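# A Short Analysis of Approximately Balanced Recursive Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph on $n$ vertices, let $p\ge2$ divide $n$, and let $C$ be the least number of edges cut by a partition into $p$ equal blocks. Simon and Teng stated that a recursive scheme using optimal two-way cuts finds $p$ blocks of size at most $(1+\epsilon)n/p$ at cost $O(C\log p)$, and that cost $O(C\log n\log p)$ is attainable in polynomial time. We give a short proof of both statements for every fixed $\epsilon>0$, with constants depending on $\epsilon$. The cuts are paid for by one inequality and one induction, and the blocks are assembled by a shortest path computation and a greedy step. The same inequality gives the version with blocks of size $2n/p$. Our schemes differ from the procedures printed in Simon and Teng's 1993 report, and two examples show that those procedures need to be changed.

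**Keywords:** Graph partitioning, load balancing, quotient cuts, recursive bisection.

## 1 Introduction

To distribute a computation over $p$ processors, one divides its graph into $p$ blocks of equal size with few edges between them. The usual heuristic halves the graph recursively. Simon and Teng [13] showed that this can be very far from optimal, even when every halving is optimal. Their main theorem says that recursion does well once the blocks may be somewhat too large. With optimal two-way cuts it loses only a factor $O(\log p)$, for blocks of size $2n/p$ [13, Theorem 6.2] or, more strongly, $(1+\epsilon)n/p$ [13, Theorem 6.4]. In polynomial time the factor is $O(\log n\log p)$.

Their argument for $2n/p$ is short, but it relies on a depth bound that their cutting rule does not satisfy. The extension to $(1+\epsilon)n/p$ is asserted after a change of parameter, which does not suffice.

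The simplest complete treatment of the $(1+\epsilon)$ case known to us is that of Andreev and Räcke [1], who obtain ratio $O(\log^{1.5}n/\epsilon^2)$ in polynomial time for fixed $\epsilon$. In outline, they build a tree of balanced separators, bound its height, and prune it against an optimal partition. They then round the sizes of the pieces to geometric classes, run a dynamic program over the tree, and test the results by bin packing. Feldmann and Foschini [7] reach ratio $O(\log n)$, independent of $\epsilon$, by solving the problem on trees and applying Räcke's tree decompositions [12]. For blocks of size about $2n/p$, ratio $O(\sqrt{\log n\log p})$ is known from semidefinite programming [10]. Our aim is a simpler proof, not a better ratio.

We prove the following for $p\ge 2$ dividing $n$ and $0<\epsilon\le1$. If the optimal partition costs $C$, then a recursive scheme finds $p$ blocks of size at most $(1+\epsilon)n/p$ and cost at most
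$$2\alpha C\,(\ln p+10/\epsilon^2).$$
Here $\alpha=1$ if the scheme uses optimal approximately balanced bisections, which are NP-hard to find. It may instead use $\alpha$-approximate minimum quotient cuts. For fixed $\epsilon$, everything apart from the cuts takes polynomial time.

Three choices keep the proof short.

- We charge each cut in proportion to its smaller side. The total is a harmonic sum, so we need no bound on the height of the tree and no lemma on grouping pieces.
- We cut a piece until all but a fixed *number* of its vertices lie in one optimal block. One integer weight then absorbs both the stray vertices and the rounding error, so there are no size classes.
- We keep only the left-to-right order of the vertices. One shortest path then replaces both the dynamic program over the tree and the bin packing test.

Several ingredients come from earlier work. Comparing each cut with the trace of an optimal partition is the idea of [13]. Cutting too finely and then selecting and repacking pieces is the plan of [1], and for $p=2$ of Feige and Krauthgamer [5]. Rounding large items and placing small ones greedily is due to Hochbaum and Shmoys [9]. Charging to the smaller side is standard for quotient cuts [4, 11], and their use for blocks of size $2n/p$ is known (see the account in [6]). Dynamic programming along a vertex order, with one interval per block, appears in [3].

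Section 2 fixes notation. Section 3 gives the two examples, which the proof does not use. Section 4 bounds the cost of recursive cutting and settles the case $2n/p$. Section 5 proves the main theorem.

## 2 Definitions

Throughout, $G=(V,E)$ has $n$ vertices, $p\ge2$ divides $n$, and $K=n/p$. We identify a vertex set with the subgraph it induces, and write $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$.

The *cost* of a partition is the number of edges joining different parts. A *$(\beta,p)$-way partition* has at most $p$ parts, each of size at most $\beta K$. We write $C$ for the least cost of a $(1,p)$-way partition.

A *cut* of a set $H$ is a partition $(A,B)$ of $H$ with $1\le|A|\le|B|$. It is a *$\delta$-bisection* if $|B|\le\delta|H|$. It is an *$\alpha$-quotient cut*, where $\alpha\ge1$, if
$$\frac{e(A,B)}{|A|}\le\alpha\,\frac{e(S,H\setminus S)}{|S|}\qquad\text{for all }S\subset H\text{ with }1\le|S|\le|H|/2 .$$

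The proof uses one outside result, and only for the polynomial time statement, as [13] does.

**Theorem 2.1** (Leighton and Rao [11]) *An $O(\log m)$-quotient cut of a graph on $m\ge2$ vertices can be found in polynomial time.*

## 3 Two Examples

The procedure of the report [13] has a size parameter $\kappa$. It splits any piece of size $m>2\kappa$ by a cheapest cut whose sides have at most $m/2+\kappa$ vertices. It then merges the two smallest pieces until at most $p$ remain. Theorem 6.2 of the report takes $\kappa=K$, and Theorem 6.4 takes $\kappa=\epsilon K$. Our remarks concern that report; we make no claim about the text of the later journal version.

**The cost with $\kappa=K$.** Let $p=3$ and $K=2^k$ with $k\ge1$. Take a cycle on $2K$ vertices. At one of its vertices $v$, hang paths with $K/2,K/4,\dots,1$ vertices and one further single vertex. Then $n=3K$.

We have $C\le4$. One block consists of $v$ and the paths, and the further vertex joins the rest of the cycle, which is cut once.

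Suppose the current piece consists of the cycle and $x$ hanging vertices; initially $x=K$. An admissible cut has at least $x/2$ vertices on each side, while the longest hanging path has $\lceil x/2\rceil$ vertices. So the only admissible cuts of cost one detach a whole longest path. Thus $x$ runs through $K,K/2,\dots,1$, and all $k+1$ attaching edges are cut. The cycle is the largest piece and is never merged. The final cost is $\log_2K+1$, which is not $O(C\log p)$.

The cause is that the map $m\mapsto m/2+K$ has its fixed point at the stopping size $2K$.

**The balance with $\kappa=\epsilon K$.** Let $p=2$ and $\epsilon=1/6$, and let $G$ be six disjoint cliques of equal size. Every split can be made at cost zero, and the splitting ends with the six cliques. Merging produces three pairs of cliques, and then a block of four. That block has $4K/3>(1+\epsilon)K$ vertices.

## 4 The Cost of Recursive Cutting

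Fix a real number $u$ with $0<u\le K$, and put
$$g(m)=\max(u,\;m-K).$$
Sets $H$ of size $m\ge u+1$ will be cut by one of the following rules. The reader may follow either rule alone.

- **Bisection rule.** Take a cheapest cut $(A,B)$ with $|A|\ge g(m)/2$. For this rule, set $\alpha=1$.
- **Quotient rule.** Take any $\alpha$-quotient cut.

The first rule can be applied because $g(m)\le m-1$.

For the analysis only, color the vertices with $p$ colors according to an optimal $(1,p)$-way partition. Let $C(H)$ count the edges inside $H$ whose ends have different colors, so that $C(V)=C$. Let $r(H)$ be $|H|$ minus the size of a largest color class of $H$.

Call $H$ *mixed* if $r(H)\ge u$. Since $|H|-K\le r(H)\le|H|-1$, a mixed set satisfies $r(H)\ge g(|H|)$ and $|H|\ge u+1$.

**Lemma 4.1** *Under either rule, the cut $(A,B)$ of a mixed set $H$ of size $m$ satisfies*
$$e(A,B)\le 2\alpha\,C(H)\,\frac{|A|}{g(m)} .$$

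**Proof:** *Quotient rule.* Set aside one largest color class of $H$. Every other class $S$ has at most $m/2$ vertices, so $|S|\,e(A,B)\le\alpha|A|\,e(S,H\setminus S)$. Summing over these classes gives $r(H)\,e(A,B)\le2\alpha|A|\,C(H)$, and $r(H)\ge g(m)$.

*Bisection rule.* List $H$ color by color. No color occupies more than $m-g(m)$ places, so the color boundary nearest the middle leaves at least $g(m)/2$ vertices on each side. This cut is admissible and costs at most $C(H)$. Hence $e(A,B)\le C(H)\le2C(H)|A|/g(m)$. □

**Lemma 4.2** *Start with the single piece $V$, and cut mixed pieces by the chosen rule any number of times. The resulting partition costs at most $2\alpha C\,(\ln p+2K/u)$.*

**Proof:** Let $F(m)=\sum_{j=1}^m1/g(j)$. We show by induction on $m$ that the cuts made inside a piece $H$ of size $m$ cost at most $2\alpha C(H)F(m)$.

This is clear if $H$ is not cut. If it is cut into $(A,B)$, then $C(A)+C(B)\le C(H)$ and $F(|A|)\le F(|B|)$. By Lemma 4.1 and induction, the cost is at most
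$$2\alpha C(H)\left(\frac{|A|}{g(m)}+F(|B|)\right)\le2\alpha C(H)F(m),$$
because $F(m)-F(|B|)$ consists of $|A|$ terms, each at least $1/g(m)$. Finally,
$$F(n)\le\frac{2K}{u}+\sum_{j=2K+1}^{n}\frac1{j-K}\le\frac{2K}{u}+\ln p. \qquad\square$$

This already gives the theorem for blocks of size $2n/p$.

**Theorem 4.3** *Take $u=K$. Cut pieces of size greater than $2K$ until none is left, and then merge the two smallest pieces until at most $p$ remain. The result is a $(2,p)$-way partition of cost at most $2\alpha C(\ln p+2)$.*

**Proof:** Every set of size greater than $2K$ is mixed, so Lemma 4.2 bounds the cost. Merging does not raise it. Among more than $p$ pieces, the two smallest have total size less than $2K$. □

Here the bisection rule asks for an optimal $(\frac12+\frac1{2s})$-bisection of a piece of size $sK$. So the procedure of [13, Theorem 6.2] becomes correct when its $1/s$ is replaced by $1/(2s)$.

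## 5 Approximately Balanced p-Way Partition

Let $0<\epsilon\le1$; larger values are covered by $\epsilon=1$. Set $q=\lceil4/\epsilon^2\rceil$ and $u=K/q$. The *weight* of a vertex set $P$ is the integer
$$w(P)=\max\bigl(0,\;\lfloor|P|/u\rfloor-1\bigr).$$
It satisfies
$$u\,w(P)\le\max(0,|P|-u)\qquad\text{and}\qquad|P|<(w(P)+2)\,u. \tag{1}$$

Given an ordering of $V$, a *plan* divides it into intervals and places the intervals in $p$ bins, with total weight at most $q$ in each bin. The *cost* of a plan is the number of edges joining different intervals.

**Algorithm** (*Order and Pack*)
**Input:** a graph $G$, an integer $p$, and $\epsilon$.
**Output:** a $(1+\epsilon,p)$-way partition of $G$.

1. Order the vertices by Recursive Ordering($V$).
2. Find a cheapest plan for this ordering.
3. Take all intervals of weight less than $2/\epsilon$ out of their bins. Put them back one at a time, each into a bin that currently has the fewest vertices. Return the bins.

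**Subroutine** (*Recursive Ordering*($H$))

1. If $|H|<u+1$, return the vertices of $H$ in any order.
2. Otherwise cut $H$ into $(A,B)$ by the chosen rule. Return Recursive Ordering($A$) followed by Recursive Ordering($B$).

We first check that Step 2 of the algorithm is efficient.

**Lemma 5.1** *If a plan exists, a cheapest one can be found in time $n^{O(1)}(p+1)^q$.*

**Proof:** Let the ordering be $v_1,\dots,v_n$. Form an acyclic digraph on the pairs $(i,L)$, where $0\le i\le n$ and $L$ is a multiset of $p$ integers from $\{0,\dots,q\}$. The multiplicities of $1,\dots,q$ determine $L$, so there are at most $(n+1)(p+1)^q$ pairs.

For $i<j$ and $P=\{v_{i+1},\dots,v_j\}$, draw an arc from $(i,L)$ to $(j,L')$ whenever $L'$ is obtained by adding $w(P)$ to one entry of $L$. Give it length $e(P,\{v_{j+1},\dots,v_n\})$.

A plan, read from left to right, is a path from $(0,\{0,\dots,0\})$ to some $(n,L)$, and its cost is the length of the path. Conversely, such a path gives a plan: put each interval in a bin whose current weight is the entry to which the arc adds. So it suffices to find a shortest path. □

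**Theorem 5.2** *Under either rule, Order and Pack returns a $(1+\epsilon,p)$-way partition of cost at most $2\alpha C(\ln p+10/\epsilon^2)$. In particular, for fixed $\epsilon$ the bisection rule gives cost $O(C\log p)$.*

**Proof:** *Cost.* Follow the recursion down from $V$, stopping at each set that is not mixed. This is possible because the subroutine cuts every mixed set it meets. We obtain a partition of $V$ into intervals. By Lemma 4.2, its cost is at most $2\alpha C(\ln p+2q)$, and $2q\le10/\epsilon^2$.

Identify the bins with the colors, and put each interval $P$ in the bin of a most frequent color of $P$. As $P$ is not mixed, more than $|P|-u$ of its vertices have that color. By (1), at least $u\,w(P)$ of them do. Each color has $K=qu$ vertices in all, so each bin receives weight at most $q$.

We have thus found a plan, and the plan of Step 2 costs no more. Step 3 keeps every interval whole, so the output costs no more either.

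*Balance.* By (1), an interval of weight $w\ge2/\epsilon$ has fewer than $(1+\epsilon)wu$ vertices. So the intervals that stay in a bin have at most $(1+\epsilon)qu=(1+\epsilon)K$ vertices in total.

Any other interval has fewer than $(2/\epsilon+2)u\le4u/\epsilon\le\epsilon K$ vertices. It is put into an emptiest bin, which holds at most $n/p=K$ vertices at that moment. Hence no bin exceeds $(1+\epsilon)K$. □

The recursion makes fewer than $n$ cuts. Using the quotient rule with Theorem 2.1, and Lemma 5.1 for Step 2, we obtain the second half of the theorem of Simon and Teng.

**Corollary 5.3** *For every fixed $\epsilon>0$, a $(1+\epsilon,p)$-way partition of cost $O(C\log n\log p)$ can be found in time polynomial in $n$, with $p$ part of the input.*

## 6 Final Remarks

The dependence of the cost on $\epsilon$ is only an additive term beside $\ln p$. The constant in $O(C\log p)$ is therefore absolute whenever $\epsilon\ge1/\sqrt{\ln p}$. We do not claim an absolute constant for smaller $\epsilon$.

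Any better quotient cut routine can be substituted directly. Arora, Rao and Vazirani [2] find $O(\sqrt{\log n})$-quotient cuts in randomized polynomial time, which gives cost $O\bigl(C\sqrt{\log n}\,(\log p+\epsilon^{-2})\bigr)$.

The factor $(p+1)^q$ in the running time is large, but some such factor is unavoidable. Feldmann [6] showed that, unless P = NP, no algorithm running in time polynomial in $n/\epsilon$ has a finite approximation ratio for this problem. Like exact bisection [8], the packing step meets an NP-hard problem as $\epsilon$ tends to zero, even when $C=0$ [1].
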